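# How Short Can the Horizon Be?

Claude

*Autonomous unpublished manuscript*

## Cyclic Stabilization of Generic Plants by Finite-Horizon Linear Control

**Abstract.** Ben-Tal, Boyd and Nemirovski proposed to stabilize a time-invariant discrete time plant by repeating a finite-horizon linear output feedback law, erasing its memory every $N$ steps. We ask how small $N$ can be for a generic real plant with $n$ states, $m$ inputs and $p$ outputs, when the gains are unrestricted. Their stability certificate, contraction in the maximum norm, requires exactly $\lceil n/m\rceil+\lceil n/p\rceil-1$ steps. Stability itself requires only order $\sqrt{n/(mp)}$ steps. If $mpN(N+1)<2n$, an open set of plants admits no stabilizing law. If one of $m,p$ divides the other and $mpN^2>2n$, real laws assign any real monic characteristic polynomial to the closed loop of a generic plant. This determines the shortest period within one step. Without divisibility, the two bounds differ asymptotically by a factor smaller than $\sqrt2$. The short laws are proved to exist; no efficient algorithm for finding them is claimed.

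## 1. Introduction

*Cyclic control.* The Comprehensive Robust Counterpart (CRC) of [2] makes finite-horizon synthesis of linear controllers a convex problem. Its authors identify the length of the horizon as the practical bottleneck. They conclude with a way to obtain stability from a finite horizon: design a law for $N$ consecutive instants, require the final state to have sensitivity less than 1 to the initial state, and restart the law every $N$ steps. They do not determine how large $N$ must be.

*The goal* of this paper is to find how far the horizon of this scheme can be shortened, whatever certificate of stability is used. Let $N_*$ be the least period for which a generic plant with $n$ states, $m$ inputs and $p$ outputs has a stabilizing cyclic law. When one of $m,p$ divides the other, we prove that

$$\sqrt{\frac{2n}{mp}}-\frac12<N_*\le\left\lfloor\sqrt{\frac{2n}{mp}}\right\rfloor+1.\tag{1}$$

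This covers single-input, single-output and square plants. The lower bound holds for all $m,p$, as does the upper bound with $4n$ in place of $2n$. In contrast, the certificate of [2] needs a period linear in $n$. For generic plants of order 220 with one input and one output it needs 439 steps, whereas $N_*=21$.

*Earlier work.* The case $N=1$ is static output feedback. There, $mp\ge n$ is necessary for generic stabilizability (Byrnes and Anderson [4]), and $mp>n$ is sufficient for generic real pole assignment (Wang [11], see also [10]). The borderline case is delicate [5]. For scalar plants, Aeyels and Willems [1] assign poles, under mild conditions, by memoryless gains of period $n+1$. Periodic output feedback with memory is studied by Lee, Joo and Tak [9] through matrix inequalities. We know of no earlier generic bound on the period which is sublinear in $n$ for fixed $m,p$.

A cyclic law is a block triangular static gain for the plant observed in blocks of $N$ steps. It has $mpN(N+1)/2$ entries, which suggests (1). However, the lifted plant is far from generic, so theorems on generic static feedback do not apply to it. This includes the results of [8] on structured gains, which moreover concern complex gains.

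We borrow three ideas: linearization at a "dependent" compensator [10, 11], the use of odd degree to obtain real solutions [3], and the reduction of generic stabilization to approximate deadbeat control [4]. The new ingredients are a transversality result for lifted plants (Proposition 2) and a family of causal laws which has odd degree while retaining almost all the parameters (Section 3.4).

Section 2 expresses the closed loop spectrum through a determinant. Section 3 studies its zeros and proves (1). Section 4 returns to the CRC.

## 2. Cyclic laws and their characteristic polynomials

### *2.1. The setup*

A *plant* is a real triple $(A,B,C)$ describing the system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_t\in\mathbf R^n,\ u_t\in\mathbf R^m,\ y_t\in\mathbf R^p.$$

We omit disturbances and constant terms in the control law, since they do not affect the matrix $\Phi$ below. A *law of period $N$* is

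$$u_{lN+t}=\sum_{\tau=0}^tG_{t\tau}y_{lN+\tau},\qquad 0\le t<N,\quad l=0,1,\dots,$$

with real $G_{t\tau}$. It yields $x_{(l+1)N}=\Phi x_{lN}$, and is *stabilizing* if the spectral radius $\rho(\Phi)$ is less than 1. By the purified output parameterization [2, Proposition 3], the attainable matrices are exactly

$$\Phi=A^N+\sum_{0\le\tau\le t<N}A^{N-1-t}BH_{t\tau}CA^\tau,\qquad H_{t\tau}\in\mathbf R^{m\times p}.\tag{2}$$

A plant is *$N$-assignable* if every real monic polynomial of degree $n$ is the characteristic polynomial of such a $\Phi$.

Transposing (2) and replacing $(t,\tau)$ by $(N-1-\tau,N-1-t)$ gives the corresponding family for $(A^T,C^T,B^T)$. We therefore assume $m\le p$ until Section 3.5.

A property is *generic* if it holds outside a proper algebraic subset. All properties of plants considered here are semialgebraic, so each is generic as soon as it holds on a dense set. We shall use the following observation twice:

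**(S)** *Let $\mathcal U$ be a semialgebraic set of plants. Suppose that, for a dense set of $(A,B,C)$, one has $(sA,B,C)\in\mathcal U$ for all large $s$. Then $\mathcal U$ has nonempty interior.*

Indeed, otherwise a nonzero polynomial vanishes on $\mathcal U$. For each plant in the dense set it vanishes at $(sA,B,C)$ for all large $s$, hence also for $s=1$. This is impossible.

### *2.2. Polynomial description*

Spaces and dimensions are complex unless stated otherwise. Set

$$M=mN,\qquad \nu_j=\lfloor(n+m-1-j)/m\rfloor\quad(0\le j<m),$$

so that $\sum_j\nu_j=n$. We use the following objects.

- $\mathcal S$ is the space of $(m+p)\times m$ polynomial matrices $S(z)$ whose $j$-th column has degree at most $\nu_j$.
- $V_t$ is the space of rows in $\mathbf C[z]^{m+p}$ of degree at most $t$, and $V=V_{N-1}$.
- A *frame* is a linearly independent list $r=(r_0,\dots,r_{M-1})$ with $r_l\in V_{\lfloor l/m\rfloor}$.

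Put $\zeta=z^N$. The rows $z^te_j$, $0\le t<N$, $0\le j<m$, form a basis of $\mathbf C[z]^m$ over $\mathbf C[\zeta]$. Define

$$\chi(r,S)=\det(r_0S,\dots,r_{M-1}S)\in\mathbf C[\zeta],$$

with coordinates taken in this basis. Column $(t,j)$ has degree at most $\lfloor(N-1+\nu_j-t)/N\rfloor$. These numbers sum to $n$, so $\chi$ takes values in the $(n+1)$-dimensional space of polynomials of degree at most $n$. It is homogeneous in $S$. Up to a nonzero factor, it depends on $r$ only through its span.

Let $\mathcal P_t$ consist of the rows in $\mathbf C[z]^m$ whose $j$-th entry has degree less than $\nu_j+t$. A *model* of a plant is a real matrix $S=\binom{P}{C\Psi}\in\mathcal S$, where

$$z\Psi=A\Psi+BP,$$

the $n$ rows of the real matrix $\Psi$ form a basis of $\mathcal P_0$, and the $m$ rows of $P$ complete them to a basis of $\mathcal P_1$. A generic plant has controllability indices $\nu_j$, and its controller form supplies a model [7, Chapter 6].

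**Lemma 1.** *Let $\mathcal G$ be the complement of a proper algebraic subset in the real part of $\mathcal S$. For every plant in a dense set there is $S\in\mathcal G$ such that the attainable characteristic polynomials are exactly the monic polynomials of degree $n$ of the form $\chi(r,S)$, with $r$ a real frame.*

*Proof.* First let $S$ be a model of the plant. Stack one period of inputs and outputs, so that

$$x_N=A^Nx_0+\mathcal Ru,\qquad y=\mathcal Ox_0+\mathcal Tu.$$

Here $\mathcal T$ is strictly block lower triangular. The coefficients of the first $m$ and the last $p$ components of a frame form block lower triangular matrices $E_u,E_y$.

The rows of $\Psi,P,zP,\dots,z^{N-1}P$ form a basis of $\mathcal P_N$. The module $\mathbf C[z]^m$ is the quotient of the free module $\mathcal P_N\otimes\mathbf C[\zeta]$ by the rows of $\zeta\Psi-z^N\Psi$. Its further quotient by the rows $r_lS$ is therefore presented both by the matrix defining $\chi$ and by

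$$\begin{pmatrix}\zeta I-A^N&-\mathcal R\\E_y\mathcal O&E_u+E_y\mathcal T\end{pmatrix}.$$

The two determinants thus agree up to a nonzero constant. In the second, the coefficient of $\zeta^n$ is $\det E_u$. When it is nonzero, $E_uu+E_yy=0$ defines a law, and the Schur complement is $\zeta I-\Phi$. Every law arises in this way. This proves the description of the attainable polynomials for a model.

Now perturb the model to $S'=\binom{P'}{Q'}\in\mathcal G$. The equations

$$z\Psi=A'\Psi+B'P',\qquad Q'=C'\Psi+D'P'$$

determine $A',B',C',D'$ continuously. The nearby plant $(A',B',C')$ has a model which differs from $S'$ by a constant invertible left factor. Such a factor merely permutes the real frames. □

## 3. Processing the equation $\chi=0$

We repeatedly use a standard fact. If $Y$ is a closed algebraic cone and $L$ is a linear subspace, the codimension of $Y$ is at least the codimension of $Y\cap L$ in $L$.

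We also identify $\mathbf C[z]^m$ with $\mathbf C[w]$ by

$$z^te_j\longleftrightarrow w^{mt+j}.\tag{3}$$

Multiplication by a polynomial $a(w)$ becomes right multiplication by a polynomial matrix $[a]$, which is nonsingular when $a\ne0$. If $\deg a\le n-m\delta$, the $j$-th column of $[a]$ has degree at most $\nu_j-\delta$.

### *3.1. A dimension estimate*

The *defect* of a frame with span $F$ is

$$\delta=\max_{0\le t<N}\big[\dim(F\cap V_t)-m(t+1)\big]\ge0.$$

Number the monomials $z^te_i$ of $V$ by $\alpha=(m+p)t+i$, where $0\le i<m+p$. The leading monomials of the nonzero elements of $F$ have numbers $\alpha_0<\dots<\alpha_{M-1}$, called the *pivots* of $F$.

**Lemma 2.** *For a frame $r$ of defect $\delta$, the cone $\{S:\chi(r,S)=0\}$ has codimension at least $n+1-m\delta$.*

*Proof.* We may assume $m\delta\le n$. Let $t_l$ be the degree of the monomial numbered $\alpha_l$. The frame condition gives $t_l\le\lfloor l/m\rfloor$, and the definition of $\delta$ gives $l+1\le m(t_l+1)+\delta$. Hence

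$$0\le\lfloor l/m\rfloor-t_l\le\delta.\tag{4}$$

Define $S_0$ of degree at most $\delta$ by taking the coefficient of $z^d$ in entry $(i,j)$ to be

$$\lambda^{\gamma^2}\mu^\gamma,\qquad \gamma=(m+p)(md+j)-mi.$$

Consider the matrix of the map $V\to\mathbf C[z]^m/(z^N)$ induced by $S_0$. In row $\alpha=(m+p)t+i$ and column $l=m\tau+j$, its entry is zero unless $0\le\tau-t\le\delta$. In that case it is $\lambda^{\gamma^2}\mu^\gamma$ with $\gamma=(m+p)l-m\alpha$.

By the Cauchy–Binet formula, $\chi(r,S_0)(0)$ is a combination of the maximal minors of this matrix, weighted by the Plücker coordinates of $r$. The minor with row set $I$ is homogeneous in $\mu$, of degree $\mathrm{const}-m\sum_{\alpha\in I}\alpha$. Among the sets with nonzero Plücker coordinate, the pivot set alone has the largest sum. So its contribution cannot cancel against the others.

In the pivot minor the diagonal product is nonzero, by (4). By the strict rearrangement inequality, it is the only term of lowest degree in $\lambda$. Thus $\chi(r,S_0)\ne0$ for suitable $\lambda,\mu$.

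For $a\ne0$, multiplication by $[a]$ is an injective $\mathbf C[\zeta]$-linear map, so $\chi(r,S_0[a])\ne0$. The matrices $S_0[a]$ with $\deg a\le n-m\delta$ therefore form a subspace of $\mathcal S$ of dimension $n+1-m\delta$ which meets the cone only at the origin. □

### *3.2. The lower bound*

**Proposition 1.** *If $mpN(N+1)<2n$, there is a nonempty open set of plants with no stabilizing law of period $N$.*

*Proof.* Put $d=mpN(N+1)/2$. The spans with given pivots form a Schubert cell of dimension $\sum_l(\alpha_l-l)$, on which the defect $\delta$ is constant. For $l=mt+j$ with $0\le j<m$, we have

$$\alpha_l\le\bar\alpha_l:=(m+p)t+p+j,\qquad\text{and}\qquad\sum_l(\bar\alpha_l-l)=d.$$

Suppose the defect is attained at $t$. Then $\delta$ pivots with $l\ge m(t+1)$ are smaller than $(m+p)(t+1)$, so each is at most $\bar\alpha_l-p-1$. As $m\le p$, the cell has dimension at most $d-m\delta$.

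For a fixed span in this cell, the cone $\{S:\chi(r,S)\in\mathbf C\zeta^n\}$ has codimension at least $n-m\delta$, because one more homogeneous equation cuts out the cone of Lemma 2. The union of these cones over the cell thus has codimension at least $n-d>0$. There are finitely many cells. Hence, for generic $S$, no frame satisfies $\chi(r,S)\in\mathbf C\zeta^n$.

Apply Lemma 1 to these $S$. Every resulting plant has $\inf\rho(\Phi)>0$, the infimum being over all laws. Otherwise some attainable characteristic polynomials would converge to $\zeta^n$. Orthonormalizing their frames and passing to a subsequence would give a frame with $\chi(r,S)\in\mathbf R\zeta^n$.

By (2), replacing $A$ by $sA$ multiplies the set of attainable matrices by $s^N$. Observation (S) completes the proof. □

### *3.3. Transversality*

In this section and the next, $p=km$ with $k$ a positive integer. Apply (3) to each of the $k+1$ groups of $m$ components. Then $\zeta=w^M$, and $V$ becomes the space of rows in $\mathbf C[w]^{k+1}$ of degree less than $M$. Let $U_t$ consist of those of degree at most $t$, with $U_{-1}=0$, and let $f_0,\dots,f_k$ be the standard basis of $\mathbf C^{k+1}$. Note that $U_t\subset V_{\lfloor t/m\rfloor}$.

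Fix integers $\epsilon_t\in\{0,\dots,k\}$ for $0\le t<M$. Given $c\in\mathbf C^M$, set

$$W_t=U_{t-1}+w^t\operatorname{span}(f_0+c_tf_1,\ f_1,\dots,f_{\epsilon_t}),\qquad\kappa_t=kt+\epsilon_t.\tag{5}$$

The spaces $W_t$ are nested, $\dim W_t=t+1+\kappa_t$, and $\kappa_t$ is nondecreasing.

Let $\Pi$ be the set of pairs $\pi=(c,r)$, where $r$ is a frame with $r_t\in W_t$. As coordinates we use $c$ and the coefficients of each $r_t$ with respect to the monomials of $U_{t-1}$ and the vectors displayed in (5). Then $\Pi$ is Zariski open in an affine space, and $\chi$ is a polynomial map with real coefficients. The coefficient $\eta_t$ of $w^tf_0$ in $r_t$ is one of the coordinates.

**Proposition 2.** *Let $\mathcal B\subset\Pi\times\mathcal S$ be the set of zeros of $\chi$ at which its differential is not onto $\mathbf C^{n+1}$. Then $\mathcal B$ has codimension at least $n+2$.*

*Proof.* Each fiber $\mathcal B_\pi\subset\mathcal S$ is a closed cone, and its dimension is upper semicontinuous in $\pi$.

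Let $\mathcal S_0\subset\mathcal S$ consist of the matrices with blocks $[a],[b_1],\dots,[b_k]$, where all polynomials have degree at most $n$. On $\mathcal S_0$, the map $\chi$ is the determinant of Section 2.2 with $(m,p,N)$ replaced by $(1,k,M)$. Let $L\subset\mathcal S_0$ be the subspace on which only $a$ and $b=b_1$ may be nonzero. Its dimension is $2n+2$.

With $\omega$ a primitive $M$-th root of unity,

$$\chi(r,S)=\frac{\det\big[(r_tS)(\omega^jw)\big]_{t,j}}{\det\big[(\omega^jw)^t\big]_{t,j}}.\tag{6}$$

Put $\mathcal N(a)=\prod_{j=0}^{M-1}a(\omega^jw)$, a polynomial in $\zeta$. On polynomials of degree at most $d$, $\mathcal N$ is a homogeneous polynomial map of $\mathbf C^{d+1}$ into itself which vanishes only at the origin. It therefore has finite fibers, and its Jacobian is not identically zero.

*Step 1: generic $\pi$.* Take $c_t=-\omega^t$ and $r_t=w^t(f_0-\omega^tf_1)$. On $L$,

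$$(r_tS)(\omega^jw)=(\omega^jw)^ta(\omega^jw)-(\omega^{j+1}w)^tb(\omega^jw).$$

The numerator matrix in (6) is thus the denominator matrix times a cyclic bidiagonal matrix, and

$$\chi=\mathcal N(a)-\mathcal N(b).\tag{7}$$

At a point of $\mathcal B_\pi\cap L$, the Jacobian of $\mathcal N$ vanishes at $a$, and $a$ determines $b$ up to finitely many choices. So $\dim(\mathcal B_\pi\cap L)\le n$, and $\operatorname{codim}\mathcal B_\pi\ge n+2$. By semicontinuity, this bound holds for generic $\pi$.

*Step 2: generic $\pi$ with $\eta_s=0$, where $1\le s<M$.* Take $c=0$ and

$$r_t=(\omega^s-\omega^t)w^tf_0+(1-\omega^t)w^{t-1}f_1,$$

the second term being absent for $t=0$. These vectors are nonzero and have disjoint supports, and $\eta_s=0$. On $L$, put

$$a'=\omega^swa+b,\qquad b'=wa+b.$$

The pair $(a',b')$ determines $(a,b)$, and $w\,r_tS=w^t(a'-\omega^tb')$. The computation leading to (7) gives

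$$\pm\zeta\chi=\mathcal N(a')-\mathcal N(b').$$

Suppose that $a'$ has degree $n+1$ and that the Jacobian of $\mathcal N$ on $\mathbf C^{n+2}$ is nonzero at $a'$. We claim that the differential of $\chi$ is onto.

For any $g$ of degree less than $n$, we can vary $a'$ by $wg$ while keeping $b'$ fixed: vary $a$ by $g/(\omega^s-1)$ and $b$ by $-wg/(\omega^s-1)$. The resulting derivatives of $\chi$ form an $n$-dimensional space. They have degree less than $n$, since the leading coefficient of $a'$ is unchanged. So they comprise all polynomials of degree less than $n$.

Next vary $\eta_s$. By (6), the coefficient of $\zeta^n$ in $\chi$ is $\pm a_n^M\prod_t\eta_t$, where $a_n\ne0$ is the leading coefficient of $a$. Its derivative in $\eta_s$ is nonzero, which proves the claim.

Consequently, on $\mathcal B_\pi\cap L$ the polynomial $a'$ lies in a hypersurface of $\mathbf C^{n+2}$, and it determines $b'$ up to finitely many choices. Hence $\operatorname{codim}\mathcal B_\pi\ge n+1$. The same bound holds at a generic point of the hyperplane $\eta_s=0$.

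*Step 3: arbitrary $\pi$.* Let $\delta=\max_t[\dim(F\cap U_t)-t-1]$, where $F$ is the span of $r$. Lemma 2 for $(1,k,M)$, applied on $\mathcal S_0$, gives

$$\operatorname{codim}\mathcal B_\pi\ge n+1-\delta.$$

The number $\dim(F\cap U_t)-t-1$ is the dimension of the space of relations among $r_{t+1},\dots,r_{M-1}$ modulo $U_t$. It is at most the corank of the matrix of their coefficients at $w^{t+1}f_0,\dots,w^{M-1}f_0$. This matrix is lower triangular, its entries are independent coordinates, and its diagonal is $\eta_{t+1},\dots,\eta_{M-1}$.

Corank at least $j$ forces $j$ diagonal entries to vanish. For $j\ge2$ it forces a further condition, since the shift matrix has zero diagonal and corank 1. Thus $\delta\ge1$ implies $\eta_s=0$ for some $s\ge1$, and $\{\delta\ge j\}$ has codimension at least $j+1$ for $j\ge2$.

We have covered $\Pi$ by finitely many sets, with the following lower bounds.

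| Set of $\pi$ | Codimension in $\Pi$ | Codimension of $\mathcal B_\pi$ |
|---|---|---|
| generic | $0$ | $n+2$ |
| remaining points with $\delta=0$ | $1$ | $n+1$ |
| generic in some $\{\eta_s=0\}$, $s\ge1$ | $1$ | $n+1$ |
| remaining points with $\delta=1$ | $2$ | $n$ |
| $\delta=j\ge2$ | $j+1$ | $n+1-j$ |

Every row sums to $n+2$. □

### *3.4. Real solutions*

We now choose the $\epsilon_t$ so that a certain degree is odd. Let $q$ be the largest power of 2 dividing $k+1$. For $0\le K\le M$, divide the indices $M-K,\dots,M-1$ into $q$ consecutive runs, possibly empty. Run $i$, for $i=0,\dots,q-1$, has length

$$\#\{j:0\le j<K,\ j\equiv i \bmod q\}.$$

Put $\epsilon_t=k-i$ on run $i$, and $\epsilon_t=k$ for $t<M-K$. Let $d_K=\sum_{t=M-K}^{M-1}\kappa_t$ for this choice. Then $d_0=0$ and

$$d_K-d_{K-1}=k(M-K+1)-\big((K-1)\bmod q\big).\tag{8}$$

Summing, and using $q-1\le k$, we get

$$d_M\ge\frac{kM(M+1)-(q-1)M}{2}\ge\frac{kM^2}{2}.\tag{9}$$

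**Lemma 3.** *Let $\ell_j=\kappa_{M-K+j}+j$ for $0\le j<K$. Then*

$$\Delta=\prod_{0\le j<j'<K}\frac{\ell_{j'}-\ell_j}{j'-j}$$

*is an odd integer.*

*Proof.* By Weyl's dimension formula, $\Delta$ counts the semistandard tableaux of shape $(\kappa_{M-1},\dots,\kappa_{M-K})$ with entries at most $K$. So it is an integer.

On run $i$ we have $\ell_j=\mathrm{const}+(k+1)j-i$. Associate to the $g$-th member of this run, counting from zero, the number $i+qg$. This is a bijection from $\{\ell_j\}$ onto $\{0,\dots,K-1\}$.

Within a run, corresponding differences are $(k+1)(g'-g)$ and $q(g'-g)$. Between runs $i\ne i'$, both are congruent to $\pm(i-i')\not\equiv0$ modulo $q$. In either case they contain the same power of 2. Hence so do the numerator and the denominator of $\Delta$. □

**Proposition 3.** *If $p=km$ and $d_M>n$, a generic plant is $N$-assignable.*

*Proof.* Take the least $K$ with $d_K>n$, use the corresponding $\epsilon_t$, and put $h=d_K-n-1$. By (8),

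$$0\le h<k(M-K+1)=\kappa_{M-K}.\tag{10}$$

We shall find, for generic real $S$, a real frame at which $\chi$ vanishes and is a submersion in the frame variables.

*Step 1: fixing parameters.* Split the coordinates of $\Pi\times\mathcal S$ into

$$\beta=(c,r_0,\dots,r_{M-K-1},S),\qquad r'=(r_{M-K},\dots,r_{M-1}).$$

Let $\Pi_\beta$ be the set of $r'$ which complete $\beta$ to a frame. For generic $\beta$, this set is nonempty and has two properties:

- the zeros of $\chi$ have codimension at least $n+1$ in $\Pi_\beta$;
- the zeros at which $d_{r'}\chi$ is not onto have codimension at least $n+2$.

Indeed, by Proposition 2 the generic fiber of $\mathcal B$ over $\beta$ has codimension at least $n+2$. The algebraic Sard theorem, applied to the projection of the smooth variety $\{\chi=0\}\setminus\mathcal B$ to $\beta$, makes $d_{r'}\chi$ onto at all other zeros. This gives the second property, and the first follows.

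For generic real $S$ we can choose the rest of $\beta$ real so that these properties hold. Fix such a $\beta$. Let $F^0=\operatorname{span}(r_0,\dots,r_{M-K-1})$ and

$$\Omega=\{F:\ F^0\subset F\subset V,\ \dim F=M,\ \dim(F\cap W_t)\ge t+1\ \text{ for }M-K\le t<M\}.$$

This is a Schubert variety of dimension $d_K$ in the Grassmannian of $K$-planes in $V/F^0$, and it is defined over $\mathbf R$. Taking the span maps $\Pi_\beta$ onto $\Omega$. The fiber over $F$ is Zariski open in $\prod_{t\ge M-K}(F\cap W_t)$, and has dimension at least $\dim\Pi_\beta-d_K$.

Call $F$ *dependent* if $\chi$ vanishes on its fiber. Call it *regular* if, in addition, $d_{r'}\chi$ is onto at some point of the fiber. The two properties above imply

$$\dim\{F\text{ dependent}\}\le h,\qquad\dim\{F\text{ dependent, not regular}\}\le h-1,\tag{11}$$

where a set of negative dimension is empty.

*Step 2: a cone of odd degree.* Let

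$$\mathcal D=\bigcup_{F\in\Omega}F^K\subset V^K.$$

Since $\Omega$ is projective and irreducible, $\mathcal D$ is a closed irreducible cone. It is defined over $\mathbf R$. A generic $K$-tuple in $F$ spans $F/F^0$, so $\dim\mathcal D=KM+d_K$.

To find its degree, factor out the linear space $(F^0)^K$. Let $\mathcal E$ and $\mathcal Q$ be the tautological subbundle and quotient bundle on the Grassmannian. The projectivization of the remaining cone is the birational image of $\mathbf P(\mathcal E^{\oplus K})|_\Omega$. The Segre class formula and Pieri's rule [6, Sections 3.1, 3.2 and 14.7] give

$$\deg\mathcal D=\int_\Omega c(\mathcal E)^{-K}=\int_\Omega c(\mathcal Q)^K=\Delta,$$

where $c(\cdot)$ is the total Chern class. For the last equality, each factor $c(\mathcal Q)$ removes a horizontal strip from the shape $(\kappa_{M-1},\dots,\kappa_{M-K})$. Removing the whole shape in $K$ such steps amounts to choosing a semistandard tableau.

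By Lemma 3 the degree is odd. A generic real linear section of complementary dimension therefore contains a real point, since the nonreal points come in conjugate pairs. By compactness, every real section does. Thus $\mathcal D$ has a nonzero real point in every real linear subspace of codimension at most

$$\dim\mathcal D-1=KM+n+h.\tag{12}$$

*Step 3: relations.* Let

$$\Lambda=\Big\{g=(g_0,\dots,g_{K-1})\in V^K:\ \sum_j\zeta^jg_jS=0\Big\}.$$

The sum lies in $\mathcal P_{KN}$, which has dimension $KM+n$. So $\Lambda$ is defined over $\mathbf R$ and has codimension at most $KM+n$. If $\Lambda\cap F^K\ne0$, the rows defining $\chi$ satisfy a nontrivial relation over $\mathbf C[\zeta]$, and $F$ is dependent.

We claim that, for $F\in\Omega$, the entries of any nonzero $g\in\Lambda\cap F^K$ form a basis of $F/F^0$. Suppose not. Then some hyperplane $F'$ of $F$ contains $F^0$ and all the $g_j$. We have $\dim(F'\cap W_t)\ge t$ for $t\ge M-K$, with equality at $t=M-1$. Let $t_0\ge M-K$ be the first index at which equality holds.

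For every $v\in W_{t_0}\setminus F'$, the space $F'+\mathbf Cv$ belongs to $\Omega$. It contains the $g_j$, so it is dependent. These spaces form a family of dimension $\dim W_{t_0}-t_0-1=\kappa_{t_0}$, which exceeds $h$ by (10). This contradicts (11) and proves the claim.

In particular, $g$ determines $F$. Conversely, $F$ determines $g$ up to a scalar. Indeed, the determinant of $g$ in $F/F^0$ is a homogeneous form with no nontrivial zero on the complex space $\Lambda\cap F^K$, so this space has dimension at most 1.

*Step 4: conclusion.* By Step 3 and (11), the points of $\mathbf P(\Lambda\cap\mathcal D)$ whose $F$ is not regular form a set of dimension at most $h-1$. The intersection of $h$ generic real hyperplanes misses this set. By (12), that intersection contains a real point $g$ of $\mathbf P(\Lambda\cap\mathcal D)$.

The space $F=F^0+\operatorname{span}(g_j)$ is then real and regular. The points of its fiber at which $d_{r'}\chi$ is onto form a nonempty Zariski open subset of a vector space defined over $\mathbf R$. Hence one of them is real.

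By the implicit function theorem, the values of $\chi$ on nearby real frames cover a neighborhood of zero in $\mathbf R^{n+1}$. Rescaling one vector of the frame, we obtain every real monic polynomial of degree $n$. By Lemma 1, the $N$-assignable plants are dense, hence generic. □

### *3.5. Summary*

**Theorem 1.** *Let $n,m,p,N$ be positive integers, $m_0=\min(m,p)$ and $k=\lfloor\max(m,p)/m_0\rfloor$.*

(i) *If $mpN(N+1)<2n$, a nonempty open set of plants has no stabilizing law of period $N$.*

(ii) *If $k(m_0N)^2>2n$, a generic real plant is $N$-assignable, and in particular has a stabilizing law of period $N$.*

(iii) *If $k$ is even, the conclusion of* (ii) *holds whenever $km_0N(m_0N+1)>2n$.*

*Proof.* By transposition, assume $m\le p$. Part (i) is Proposition 1. For the other parts, retain only $km$ outputs and apply Proposition 3 together with (9). When $k$ is even, $q=1$. □

If one of $m,p$ divides the other, then $km_0^2=mp$, and (1) follows. In general $km_0^2>mp/2$, which gives the weaker upper bound stated in the Introduction.

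*Remark 1.* For one input and an even number of outputs, (i) and (iii) have the same threshold. A generic plant is $N$-assignable when the number $pN(N+1)/2$ of gains exceeds $n$, and generic stabilization fails when this number is less than $n$. Only the case of equality is left undecided.

## 4. Application: the horizon of the Comprehensive Robust Counterpart

The stabilizing specification in [2, Section 4.3] bounds by $\theta<1$ the sensitivity of every coordinate of $x_N$ to $x_0$, the latter being measured in $\|\cdot\|_\infty$. By [2, Proposition 1], it forces $\|\Phi\|_{\infty\to\infty}\le\theta$. We determine the period which this condition requires, in the absence of other constraints.

**Theorem 2.** *If $N\ge\lceil n/m\rceil+\lceil n/p\rceil-1$, a generic plant admits a law of period $N$ with $\Phi=0$. For every smaller $N$, there is a nonempty open set of plants on which all laws of period $N$ satisfy $\|\Phi\|_{\infty\to\infty}\ge1$.*

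*Proof.* The first assertion is the usual deadbeat construction. Generically, the first $\lceil n/p\rceil$ outputs determine $x_0$. From the instant of the last of these observations, at least $\lceil n/m\rceil$ controls remain, and generically they can steer any state to zero.

For smaller $N$, write $N=i+j$ with $i,j\ge0$, $mi<n$ and $pj<n$. Let $R=[B,\dots,A^{i-1}B]$, and let $O$ have block rows $C,\dots,CA^{j-1}$. Suppose that $\xi^TR=0$ and $O\xi'=0$. Every term of the sum in (2) has $\tau<j$ or $N-1-t<i$. Hence, for every law,

$$\xi^T\Phi\xi'=\xi^TA^N\xi'.\tag{13}$$

The right hand side is nonzero for some such $\xi,\xi'$ whenever

$$\operatorname{rank}\begin{pmatrix}A^N&R\\O&0\end{pmatrix}>mi+pj.\tag{14}$$

Indeed, this rank equals $\operatorname{rank}R+\operatorname{rank}O$ plus the rank of the bilinear form (13).

Condition (14) is Zariski open, so it is generic once we have one example. With indices modulo $n$, let $Ae_l=e_{l+1}$. Give $B$ the columns $e_{il}$, $0\le l<m$, and give $C$ the rows $e^T_{jl-N-1}$, $1\le l\le p$. Then $R$ and $O$ have ranks $mi$ and $pj$, and $\xi=e_{-1}$, $\xi'=e_{-N-1}$ give the value 1 in (13).

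Replacing $A$ by $sA$ preserves both kernels and multiplies (13) by $s^N$. Observation (S) finishes the proof. □

*Changing the norm.* The CRC allows other norms and Minkowski functions, and Theorem 1 shows how much this freedom can save. Under (ii) or (iii), a generic plant has a law for which $\Phi$ has $n$ distinct eigenvalues in $(0,\theta)$. In the corresponding eigenvector coordinates, $\|\Phi\|_{\infty\to\infty}\le\theta$. Thus a plant-dependent change of coordinates makes the contraction condition feasible at the short period. Conversely, contraction in any Minkowski function implies $\rho(\Phi)<1$, so no choice of that function can beat (i).

*Example: genericity cannot be dropped.* Take a minimal realization of $1/(z^{n-1}(z-2n))$. Here $CA^lB=0$ for $l\le n-2$. For $N<n$, formula (2) gives $\operatorname{tr}\Phi=(2n)^N$ for every law, so $\rho(\Phi)\ge2$. This controllable and observable plant needs period at least $n$.

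*Remark 2.* Theorem 1 is an existence statement. Its laws are obtained near degenerate frames and may have large gains and transients. We give no efficient method for finding these laws or the adapted norm, and we make no claim when states or controls are subject to bounds.

## References

1. Aeyels, D., Willems, J.L.: Pole assignment for linear time-invariant systems by periodic memoryless output feedback. Automatica **28**, 1159–1168 (1992)
2. Ben-Tal, A., Boyd, S., Nemirovski, A.: Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. Math. Program. Ser. B **107**, 63–89 (2006)
3. Brockett, R.W., Byrnes, C.I.: Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint. IEEE Trans. Automat. Control **26**, 271–284 (1981)
4. Byrnes, C.I., Anderson, B.D.O.: Output feedback and generic stabilizability. SIAM J. Control Optim. **22**, 362–380 (1984)
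5. Eremenko, A., Gabrielov, A.: Pole placement by static output feedback for generic linear systems. SIAM J. Control Optim. **41**, 303–312 (2002)
6. Fulton, W.: Intersection Theory, 2nd edn. Springer, 1998
7. Kailath, T.: Linear Systems. Prentice-Hall, 1980
8. Kim, M., Rosenthal, J., Wang, X.: Pole placement and matrix extension problems: a common point of view. SIAM J. Control Optim. **42**, 2078–2093 (2004)
9. Lee, D.H., Joo, Y.H., Tak, M.H.: Periodically time-varying memory static output feedback control design for discrete-time LTI systems. arXiv:1408.6879 (2014)
10. Rosenthal, J., Schumacher, J.M., Willems, J.C.: Generic eigenvalue assignment by memoryless real output feedback. Systems Control Lett. **26**, 253–260 (1995)
11. Wang, X.: Pole placement by static output feedback. J. Math. Systems Estim. Control **2**, 205–218 (1992)
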